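# Utility Maximizers, Value Maximizers and Estimated Click-Through Rates: Tight Square-Root Bounds for Truthful Ad Auctions

Claude

*Autonomous unpublished manuscript*

## Abstract

Advertising platforms serve both utility maximizers and value maximizers. Lv et al. (2023) gave a truthful 2-approximation to liquid social welfare for $K$ slots when the class of each bidder is private. Unlike VCG and GSP, their mechanism needs the exact click-through rates (CTRs) to rank the ads. We show that this requirement cannot be removed. Suppose that the allocation uses an estimate of the CTRs, and that reporting one's value and class must be optimal for all CTRs within a factor $1+\eta$ of it. Expected payments are nonnegative and may depend arbitrarily on the true CTRs. However small $\eta>0$ is, the worst-case approximation ratio of deterministic mechanisms is at least $(1+\sqrt{4K-3})/2$. For randomized mechanisms, with objectives and spending constraints taken in expectation, it is at least $(1+\sqrt K)/2$. With public classes the ratio is 1. We in fact prove lower bounds for every estimate. Uniform-price auctions, which may leave slots empty, match them up to the factor $1+\eta$ and, in the randomized case, an additive 1. The $\Omega(\sqrt K)$ bounds persist when utility maximizers may gain a small fraction of their utility by lying.

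## 1 Introduction

Online platforms sell ranked ad slots to advertisers with different objectives. A *utility maximizer* (UM) optimizes value minus payment, and the Vickrey–Clarke–Groves (VCG) mechanism is truthful for her. A *value maximizer* (VM) wants as many clicks as she can afford, and the generalized second price (GSP) auction is truthful for her (Wilkens, Cavallo, and Niazadeh 2017). Lv et al. (2023) studied auctions in which the two classes coexist. For public classes, their mechanism MPU is truthful and optimal in liquid social welfare (LSW). For private classes, their mechanism MPR is a truthful 2-approximation. They also proved a lower bound of $5/4$ for mechanisms that extend VCG and GSP.

However, MPR gives up a useful property of VCG, GSP and MPU. Those three mechanisms rank the ads by value, so their allocation needs only the order of the slots. The numerical click-through rates (CTRs) enter at most through the payments, which can be settled after the clicks are observed (Varian and Harris 2014). In MPR, the ranking itself depends on the CTRs. Since a platform only has estimates when it places the ads, we ask: *can a truthful mechanism for private classes keep a constant approximation ratio if its allocation uses a very accurate estimate of the CTRs?*

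In this work, we show that it cannot. We require truthful reporting of values and classes for every CTR vector within a factor $1+\eta$ of the estimate, and we allow any nonnegative expected payments that depend on the true CTRs. Both classes evaluate lotteries by expected clicks and expected payments. For every $\eta\in(0,1/2]$, the best ratio in the worst case over estimates is bounded as follows.

| Setting | Lower bound | Upper bound |
|---|---|---|
| Public classes | $1$ | $1$ (MPU) |
| Private classes, deterministic | $\frac{1+\sqrt{4K-3}}2$ | $(1+\eta)\frac{1+\sqrt{4K-3}}2$ |
| Private classes, randomized | $\frac{1+\sqrt K}2$ | $(1+\eta)\frac{3+\sqrt K}2$ |

The upper bounds for private classes may leave slots empty. If all slots must be filled, as in Lv et al., the deterministic ratio is unbounded even for two slots.

Our contribution has two parts. The first is a structural result. In a truthful mechanism, a UM's own bid may change the probability that her ad is shown but, outside a null set of bids, not the distribution of its position when shown. This yields a lower bound for *every* estimate and shows that a uniform-price auction is essentially optimal.

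The second part shows that the loss does not depend on exact truthfulness. Suppose a UM may gain a factor $1+\delta$ by lying. For deterministic mechanisms, the worst-case lower bound is unchanged for all $\delta<\eta$, while MPR achieves $2(1+\eta)$ at $\delta=\eta$. For randomized mechanisms, the ratio remains $\Omega(\sqrt K)$ for $\delta$ up to a constant times $\eta^4/\ln^6(K/\eta)$.

All our results concern $\eta>0$. We do not address the gap between $5/4$ and $2$ for exactly known CTRs.

## 2 The Model

There are $K\ge2$ slots, which we index from the top, and $n>K$ bidders. A CTR vector $x$ satisfies $x_1>\dots>x_K>0$. Only ratios of CTRs matter, so we rescale them freely. The platform knows an estimate $\hat x$, which is itself a CTR vector, and a tolerance $\eta\in(0,1/2]$. The true CTR vector lies in

$$\mathcal X=\{\text{CTR vectors }x:\ \hat x_k\le x_k\le(1+\eta)\hat x_k\text{ for all }k\}.$$

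This set contains $(1+\eta/2)\hat x$ in its interior, and hence spans $\mathbb R^K$.

Bidder $i$ has a type $\theta_i$, consisting of a value $v_i>0$ per click and a class in $\{UM,VM\}$. Following Lv et al., we consider only profiles whose values are pairwise distinct.

A mechanism maps a reported profile $\theta$ to vectors $a_i\in\mathbb R^K_{\ge0}$, where $a_{ik}$ is the probability that bidder $i$ gets slot $k$. We write $|a_i|=\sum_k a_{ik}$. Feasibility requires $|a_i|\le1$ for each bidder and $\sum_i a_{ik}\le1$ for each slot. The mechanism is *deterministic* if every $a_{ik}$ is 0 or 1.

The allocation may depend on $\hat x$ and $\eta$, but not on $x$. Bidder $i$ receives $y_i=a_i\cdot x$ expected clicks and makes an expected payment $P_i(\theta;x)\ge0$, which may depend on $x$ in any way. In particular, our lower bounds cover charges and rebates computed from the realized clicks.

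**Definition 1 (Utility Maximizer).** A UM maximizes $v_iy_i-P_i$.

**Definition 2 (Value Maximizer).** A VM can *afford* an outcome if $P_i\le v_iy_i$. She prefers affordable outcomes to all others. Among them, she prefers a larger $y_i$, and then a smaller $P_i$.

For deterministic outcomes, these are the definitions used by Lv et al.

**Definition 3 (Individual Rationality, IR).** A mechanism is IR if truthful reports give $P_i\le v_iy_i$ for all $i$, $\theta$ and $x\in\mathcal X$.

**Definition 4 (Incentive Compatibility, IC).** For $\delta\ge0$, a mechanism is $\delta$-IC if the following holds for all $x\in\mathcal X$ and all reports of the other bidders. No VM prefers the outcome of a misreport, and no UM obtains more than $1+\delta$ times her truthful utility by a misreport. A misreport may change both the value and the class.

We call a mechanism *truthful* if it is IR and 0-IC.

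**Definition 5 (Liquid Social Welfare, LSW).** The LSW of an allocation is $Wel=\sum_i v_iy_i$. The approximation ratio of a mechanism is the supremum of $Wel_{OPT}/Wel$ over all $\theta$ and all $x\in\mathcal X$.

Finally, let $S(m)=\hat x_1+\dots+\hat x_m$, extended to real $m\in[0,K]$ by linear interpolation. The function $S$ is increasing and concave, with $S(0)=0$. Let $t^*=S(K)/\hat x_1\in(1,K)$. Our bounds are expressed through

$$\rho_D(\hat x)=\min_{m\in\{1,\dots,K\}}\max\left\{\frac{\hat x_1}{\hat x_m},\frac{S(K)}{S(m)}\right\},\qquad \rho_R(\hat x)=\frac{S(K)}{S(t^*)}.$$

## 3 Warming Up: Public Classes

When bidders can misreport only their values, estimation errors cost nothing. Write $v_{(1)}>\dots>v_{(n)}$ for the sorted values, and let $x_{K+1}=0$. MPU gives slot $k$ to the bidder with value $v_{(k)}$. She pays $\sum_{j=k}^K v_{(j+1)}(x_j-x_{j+1})$ if she is a UM, and $v_{(k+1)}x_k$ if she is a VM.

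**Theorem 1 (Lv et al. 2023, Theorem 1).** *With public classes, MPU is IC, IR and LSW-optimal for every CTR vector $x$.*

The allocation of MPU does not depend on $x$, so MPU is a mechanism in our model and has ratio 1.

## 4 Private Classes

We now let bidders misreport their classes. The following example shows why payments can no longer correct an estimation error.

**Example 1.** Let $\hat x=(0.2,0.1)$, and let a bidder face two VMs with values 1 and 2. MPR offers her the lower slot at 1 per click and the upper slot at 2 per click. A UM with value slightly above 3 is placed in the upper slot. If the true CTRs are $(0.2,0.101)$, she prefers the lower one. To keep her truthful, the platform must change a price. If it lowers the upper price, a VM with value slightly below 2 will imitate her. If it raises the lower price, it violates IR for a VM with value slightly above 1.

### 4.1 Uniform-Price Mechanisms for Mixed Bidders

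This difficulty disappears if no bidder is ever given a choice between two slots.

**Mechanism 1 (Uniform price with $m$ slots).**

- **Allocation:** The $m$ bidders with the highest values win slots $1,\dots,m$. The deterministic version orders them by their indices. The randomized version orders them uniformly at random.
- **Payment:** Each winner pays $v_{(m+1)}$ per click, and losers pay nothing.

**Theorem 2.** *Both versions of Mechanism 1 are truthful. For a suitable $m$, the deterministic version has ratio at most $(1+\eta)\rho_D(\hat x)$. For $m=\lceil t^*\rceil$, the randomized version has ratio at most $(1+\eta)(\rho_R(\hat x)+1)$, and at most $(1+\eta)\rho_R(\hat x)$ if $t^*$ is an integer.*

*Proof.* Fix the reports of the others. A bidder wins exactly when her reported value exceeds the $m$th highest of their values, and she then pays that value per click. The other winners are the same for all her winning reports, so her slot or lottery is also the same. Thus she faces one take-it-or-leave-it offer, and truthful reporting is optimal for both classes and every $x$.

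For the ratio, first let $x=\hat x$. Let $Y_r$ be the total number of expected clicks of the $r$ highest bidders, and set $v_{(n+1)}=0$. Then

$$Wel=\sum_{r=1}^n(v_{(r)}-v_{(r+1)})Y_r,$$

and $Wel_{OPT}$ is the same sum with $S(\min\{r,K\})$ in place of $Y_r$. For $r\ge m$ we have $Y_r=S(m)$. For $r<m$ we have $S(r)\le r\hat x_1$, while $Y_r\ge r\hat x_m$ in the deterministic version and $Y_r=rS(m)/m$ in the randomized one. The two ratios are therefore at most

$$\max\left\{\frac{\hat x_1}{\hat x_m},\frac{S(K)}{S(m)}\right\}\quad\text{and}\quad\frac{\max\{m\hat x_1,S(K)\}}{S(m)}.$$

The minimum of the first expression is $\rho_D(\hat x)$. For $m=\lceil t^*\rceil$, the second is at most $(S(K)+\hat x_1)/S(t^*)\le\rho_R(\hat x)+1$, and it equals $\rho_R(\hat x)$ if $m=t^*$. Replacing $\hat x$ by $x\in\mathcal X$ does not decrease $Wel$, and it multiplies $Wel_{OPT}$ by at most $1+\eta$. ∎

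### 4.2 Game Theoretical Properties

We next show that every truthful mechanism has a similar structure. Fix an IR and $\delta$-IC mechanism, a bidder $i$, and the reports $\theta_{-i}$ of the others. A positive value is *admissible* if it differs from the finitely many values in $\theta_{-i}$.

For admissible $v$ and $p$, let $a(v)$ be the allocation of bidder $i$ when she reports $(v,UM)$, and let $b(p)$ be her allocation when she reports $(p,VM)$. Let $u(v;x)$ be her truthful utility as a UM. For all $v\ge0$, define

$$U(v;x)=\sup_p\,(v-p)^+\,b(p)\cdot x .$$

As a function of $v$, this is convex, nondecreasing and $x_1$-Lipschitz, with $U(0;x)=0$.

An *offer* is a pair $(p,b)$ in the closure of the set of pairs $(p,b(p))$. Every offer satisfies $U(v;x)\ge(v-p)\,b\cdot x$ for all $v$ and $x$. If $U(v;x)>0$, then by compactness some offer with $p<v$ attains equality.

**Lemma 1.** *For all admissible $v$, all $w\ge0$ and all $x\in\mathcal X$, we have $U(v;x)\le(1+\delta)u(v;x)$ and*

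$$U(w;x)\ \ge\ \frac{U(v;x)}{1+\delta}+(w-v)\,a(v)\cdot x.\tag{1}$$

*Proof.* By IR, $u(v;x)\ge0$, and the report $(p,VM)$ costs at most $p$ per expected click. That report gives the UM a utility of at least $(v-p)\,b(p)\cdot x$, which proves the first claim.

Let $y=a(v)\cdot x$, and let $P$ be the payment for the report $(v,UM)$. We claim that $U(w;x)\ge wy-P$. This is clear if $y=0$. Otherwise, a VM with any admissible value $p>P/y$ can afford the outcome of that report, so $b(p)\cdot x\ge y$. Hence $U(w;x)\ge(w-p)y$, and we let $p$ decrease to $P/y\ge0$. Since $wy-P=u(v;x)+(w-v)y$, the first claim now gives (1). ∎

**Lemma 2.** *Suppose the mechanism is deterministic and $\delta<\eta$. Let $1\le m<K$ satisfy $(1+\delta)\hat x_{m+1}<\hat x_m$. Then the VM reports of bidder $i$ cannot reach both a slot in $\{1,\dots,m\}$ and a slot in $\{m+1,\dots,K\}$.*

*Proof.* Call these two groups of slots *high* and *low*, and suppose both are reached. Choose $\lambda\in(1+\delta,1+\eta]$ with $\lambda\hat x_{m+1}<\hat x_m$. Obtain $x^H$ from $\hat x$ by multiplying the high coordinates by $\lambda$, and $x^L$ by multiplying the low ones. Both vectors lie in $\mathcal X$.

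Let $F_H(v)$ and $F_L(v)$ be the suprema of $(v-p)^+\,b(p)\cdot\hat x$ over the values $p$ that reach a high slot and a low slot, respectively. Both functions are continuous.

Let $t$ be the infimum of the VM values that reach a high slot. Under $\hat x$, all VM reports that reach the same slot pay the same price, because a VM prefers a lower payment. There are finitely many slots, so by IR some high slot costs at most $t$ per click. A VM who receives a low slot cannot afford this price, so her value is below $t$. Hence $F_L(t)>0=F_H(t)$.

For large $v$ we have $F_H(v)>F_L(v)$, since $\hat x_m>\hat x_{m+1}$. So the two functions are equal and positive at some point. Near that point there is an admissible $v$ with

$$\lambda\min\{F_H(v),F_L(v)\}>(1+\delta)\max\{F_H(v),F_L(v)\}.\tag{2}$$

Consider the UM with value $v$. Take $x=x^L$ if she receives a high slot, and $x=x^H$ otherwise. We claim that $u(v;x)\le\max\{F_H(v),F_L(v)\}$. This is clear if she receives no slot. Otherwise she receives a slot $k$ with $x_k=\hat x_k$, at some price $\pi$ per click. Every VM with admissible value $p>\pi$ then receives slot $k$ or a better one. Thus $(v-p)\hat x_k\le\max\{F_H(v),F_L(v)\}$, and letting $p$ decrease to $\pi$ proves the claim.

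On the other hand, $U(v;x)\ge\lambda\min\{F_H(v),F_L(v)\}$. By (2), this contradicts Lemma 1. ∎

A randomized mechanism has more freedom, since it can move a bidder gradually between slots and give different lotteries to the two classes. Even so, the position of a UM cannot respond to her value.

**Lemma 3.** *Suppose the mechanism is truthful, and let $A(v)=\int_0^v a(t)\,dt$. There is a probability vector $\omega$ over the slots such that, for all $v\ge0$ and $x\in\mathcal X$,*

$$U(v;x)=A(v)\cdot x\qquad\text{and}\qquad A(v)=|A(v)|\,\omega .$$

*Proof.* By (1) with $\delta=0$, the number $a(v)\cdot x$ is a subgradient of $U(\cdot\,;x)$ at every admissible $v$. In particular, it is nondecreasing in $v$. As $\mathcal X$ spans $\mathbb R^K$, each coordinate of $a$ is a linear combination of bounded monotone functions. So $a$ is locally integrable and has at most countably many discontinuities. Integrating the subgradient, as in Myerson (1981), gives $U(v;x)=A(v)\cdot x$.

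Fix an interior point $x^\circ$ of $\mathcal X$. Let $v$ be an admissible continuity point of $a$ with $A(v)\ne0$. Take an offer $(p,b)$ with $p<v$ that attains $U(v;x^\circ)$. Then

$$\big(A(w)-(w-p)b\big)\cdot x\ge0\qquad\text{for all }w\ge0,\ x\in\mathcal X,\tag{3}$$

with equality at $(w,x)=(v,x^\circ)$.

At $w=v$, the left side of (3) is a linear function of $x$ with an interior minimum. It therefore vanishes identically, that is, $A(v)=(v-p)b$. It follows that, for *every* $x\in\mathcal X$, the left side of (3) is minimized at $w=v$. Differentiating in $w$ gives $(a(v)-b)\cdot x=0$ on $\mathcal X$. Hence

$$A'(v)=a(v)=b=\frac{A(v)}{v-p}.$$

Since $a\ge0$, the set $\{v:A(v)\ne0\}$ is an interval. On this interval, $A/|A|$ is locally Lipschitz, and by the last equation its derivative is zero almost everywhere. So it equals a constant $\omega$. If the interval is empty, any $\omega$ will do. ∎

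Lv et al. call a mechanism *robust* if it agrees with VCG when all bidders are UMs and with GSP when all are VMs. This property is now unattainable.

**Corollary 1.** *No truthful mechanism agrees with GSP on all profiles of VMs.*

*Proof.* Suppose one does. Let the other bidders be VMs, with highest values $t_1>\dots>t_K$. Then $U(v;x)=\max_k(v-t_k)^+x_k$. For $t_K<v<t_{K-1}$ this equals $(v-t_K)x_K$, so $\omega$ puts all its mass on slot $K$. Since $|A(v)|\le v$, Lemma 3 gives $U(v;x)\le vx_K$ for all $v$. This fails for large $v$. ∎

### 4.3 Approximation Ratio on LSW

We now show that Mechanism 1 is essentially optimal for every estimate.

**Theorem 3.** *For every $\hat x$ and $\eta$, every deterministic truthful mechanism has ratio at least $\rho_D(\hat x)$. If it always fills all slots, its ratio is at least $\hat x_1/\hat x_K$.*

*Proof.* Let $x=\hat x$, and let all bidders be VMs with values in $[1-\epsilon,1]$. If no slot is filled, the ratio is infinite. Otherwise, let $m$ be the largest index of a filled slot, and let bidder $i$ occupy it. On this profile, the ratio is at least $(1-\epsilon)S(K)/S(m)$.

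No VM report of bidder $i$ reaches a slot better than $m$. This is trivial for $m=1$, and otherwise follows from Lemma 2 applied to $m-1$. Letting her value tend to infinity shows that the ratio is also at least $\hat x_1/\hat x_m$. The ratio is thus at least $(1-\epsilon)\rho_D(\hat x)$ for every $\epsilon>0$. If all slots are filled, then $m=K$. ∎

**Theorem 4.** *For every $\hat x$ and $\eta$, every randomized truthful mechanism has ratio at least $\rho_R(\hat x)$. If it always fills all slots, its ratio is at least $K\hat x_1/S(K)$. Both bounds hold even if the ratio is measured only on profiles of UMs.*

*Proof.* Let the ratio be $\rho<\infty$. We evaluate LSW at $x=\hat x$.

First, fix $i$ and $\theta_{-i}$. As the value $v$ of bidder $i$ grows, the LSW of the others stays bounded. The monotone function $a(v)\cdot\hat x$ must therefore have a limit of at least $\hat x_1/\rho$, and so must its average $A(v)\cdot\hat x/v$. Since $|A(v)|\le v$, Lemma 3 gives $\omega\cdot\hat x\ge\hat x_1/\rho$.

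Put $g=\hat x-(\hat x_1/\rho)\mathbf 1$, where $\mathbf 1$ is the all-ones vector. Then $\omega\cdot g\ge0$, and for $\epsilon\in(0,1)$,

$$\int_{1-\epsilon}^1a(v)\cdot g\,dv=\big(|A(1)|-|A(1-\epsilon)|\big)\,\omega\cdot g\ge0.\tag{4}$$

Write $g$ as a linear combination of vectors in $\mathcal X$. This shows that $a(v)\cdot g$ has total variation at most a constant $B$ that does not depend on $i$ or $\theta_{-i}$.

Next, split $[1-\epsilon,1]$ into $N$ equal intervals. Inside each interval, choose $n$ distinct points, one for each bidder. Let every bidder be a UM whose value is drawn independently and uniformly from her $N$ points. Comparing the Riemann sum with (4) gives $\mathbb E[a_i\cdot g\mid\theta_{-i}]\ge-B/N$. Hence the vector $q=\mathbb E[\sum_ia_i]\in[0,1]^K$ satisfies

$$q\cdot\hat x\ge\frac{|q|\hat x_1}{\rho}-\frac{nB}N\qquad\text{and}\qquad q\cdot\hat x\ge\mathbb E[Wel]\ge\frac{(1-\epsilon)S(K)}\rho .$$

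Let $N\to\infty$ and $\epsilon\to0$, and pass to a limit point $q$. It is nonzero, and $q\cdot\hat x\le S(|q|)$. Therefore

$$\rho\ \ge\ \frac{\hat x_1\max\{|q|,t^*\}}{S(|q|)}\ \ge\ \frac{\hat x_1t^*}{S(t^*)}=\rho_R(\hat x).$$

The second inequality holds because $S(t)$ is increasing and $S(t)/t$ is nonincreasing. If all slots are always filled, then $|q|=K$, and the first inequality gives the other claim. ∎

**Corollary 2.** *Let $r_K=\frac{1+\sqrt{4K-3}}2$. Then $\sup_{\hat x}\rho_D(\hat x)=r_K$ and $\sup_{\hat x}\rho_R(\hat x)=\frac{1+\sqrt K}2$.*

*Proof.* Normalize $\hat x_1=1$, and note that $r_K=1+(K-1)/r_K$. Choose the largest $m$ with $\hat x_m\ge1/r_K$. Then $S(K)/S(m)\le1+(K-1)/r_K$, so $\rho_D(\hat x)\le r_K$. This bound is approached as $\hat x_2,\dots,\hat x_K$ tend to $1/r_K$.

Next, let $z$ be the average of $\hat x_2,\dots,\hat x_K$, so that $t^*=1+(K-1)z$. By concavity, $S(t^*)\ge1+(K-1)z^2$. With $s=1+\sqrt K$, we get

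$$\rho_R(\hat x)\le\frac{1+(K-1)z}{1+(K-1)z^2}\le\frac s2,$$

where the last inequality rearranges to $(K-1)s(z-1/s)^2\ge0$. This bound is approached as $\hat x_2,\dots,\hat x_K$ tend to $1/s$. ∎

Together with Theorems 2–4, this proves the bounds in the table. In particular, the ratio 2 is out of reach for deterministic mechanisms once $K\ge4$.

**Example 2.** For $\hat x=(0.4,0.3,0.2,0.1)$, the CTRs in the running example of Lv et al., the optimal deterministic ratio tends to $10/7$ as $\eta\to0$. It tends to 4 if all slots must be filled. For the smoothly decaying CTRs $\hat x_k=k^{-1/2}$, both $\rho_D$ and $\rho_R$ are $\Theta(K^{1/4})$.

## 5 Approximate Incentive Compatibility

A platform could run MPR on its estimate and tolerate small gains from lying. Among deterministic mechanisms with a constant ratio, this gives the best possible incentive guarantee.

**Theorem 5.** *(a) For every $\hat x$, there is a deterministic IR and $\eta$-IC mechanism with ratio at most $2(1+\eta)$. (b) For every $\epsilon>0$, there is an estimate for which every deterministic IR and $\delta$-IC mechanism with $\delta<\eta$ has ratio at least $r_K-\epsilon$.*

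*Proof.* (a) For known CTRs, MPR is IR, IC and a 2-approximation (Lv et al. 2023, Theorems 2–4). Run it on $\hat x$ and keep its prices per click. The preferences of a VM over slots and prices per click are the same for all $x\in\mathcal X$. Each utility of a UM, and the LSW of each allocation, is multiplied by a factor in $[1,1+\eta]$. The claim follows.

(b) Let $\hat x_1=1$, and take $\hat x_2,\dots,\hat x_K$ slightly below $1/r_K$. Since $1+\delta<3/2<r_K$, Lemma 2 applies with $m=1$. Consider VMs with values close to 1. If none of slots $2,\dots,K$ is filled, the ratio is at least $1+(K-1)/r_K-\epsilon=r_K-\epsilon$. Otherwise, the occupant of such a slot cannot reach slot 1 with any VM report. Letting her value grow gives a ratio of at least $r_K$. ∎

For randomized mechanisms, we need a quantitative version of Lemma 3. Let $z=1/\sqrt K$. Fix a CTR vector $x^\circ$ with $x^\circ_1=1$ and $x^\circ_k\in[z,1.2z]$ for $k\ge2$, and set

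$$\hat x=\frac{x^\circ}{1+\eta/2},\qquad\sigma=\frac{\eta z}3,\qquad x^\pm=x^\circ\pm\sigma\mathbf 1 .$$

Then $x^\circ,x^+,x^-\in\mathcal X$, and all CTRs in $\mathcal X$ are at most 2. For a parameter $\epsilon\in(0,1/2)$, let

$$\Lambda=\ln(K/\epsilon),\qquad V=4K^2,\qquad N=\lceil(K/\epsilon)^5\rceil,\qquad h=1/N.$$

In the next two lemmas, we fix an IR and $\delta$-IC mechanism with $\delta\le\epsilon^4/\Lambda^2$, a bidder $i$, and reports $\theta_{-i}$. We also fix an offset $\xi\in(0,1/2)$ such that all *grid points* $(j-\xi)h$, $j=1,2,\dots$, are admissible. Let $\bar A(v)=h\sum_t a(t)$, where the sum is over grid points $t\le v$. All constants in $O(\cdot)$ are absolute.

**Lemma 4.** *For all $v\in(0,V]$ and $x\in\mathcal X$,*

$$|\bar A(v)\cdot x-U(v;x)|=O(\epsilon^2)\,\big(U(v;x)+1/K\big).$$

*Proof.* Write $U=U(\cdot\,;x)$ and $y(t)=a(t)\cdot x$, and let $\kappa=1/(KV)$. The right derivative $U'$ is nondecreasing and lies in $[0,2]$. Cut $[0,v]$ wherever $U'+\kappa$ crosses a power of $1+\epsilon^2$. This produces $J=O(\Lambda/\epsilon^2)$ intervals.

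Let $[\alpha,\beta]$ be one of them, and let $s$ be the average slope of $U$ on it. Every slope of $U$ inside this interval is within $\epsilon^2(s+\kappa)$ of $s$. For a grid point $t\in(\alpha,\beta)$, apply (1) at $t$ with $w=\alpha$ and with $w=\beta$. This gives

$$|y(t)-s|\le\epsilon^2(s+\kappa)+\frac{\delta\,U(v)}{\min\{t-\alpha,\beta-t\}}.$$

At most two grid points of $(\alpha,\beta]$ lie at distance less than $h$ from an endpoint, and for them we use $|y(t)-s|\le2$ instead. Over the remaining points, the terms $h/\min\{t-\alpha,\beta-t\}$ sum to $O(\ln(V/h))=O(\Lambda)$. The number of grid points in $(\alpha,\beta]$ is within 1 of $(\beta-\alpha)/h$. Therefore

$$\Big|h\sum_{t\in(\alpha,\beta]}y(t)-\big(U(\beta)-U(\alpha)\big)\Big|\le\epsilon^2(s+\kappa)(\beta-\alpha)+O(\delta\Lambda)U(v)+O(h).$$

Summing over the intervals bounds the total error by $\epsilon^2(U(v)+\kappa V)+O(J\delta\Lambda)U(v)+O(Jh)$. Here $\kappa V=1/K$ and $J\delta\Lambda=O(\epsilon^2)$. Also $Jh=O(\epsilon^2/K)$, because $\Lambda\le K/\epsilon$. ∎

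Write $f(v)=U(v;x^\circ)$. Where $f(v)>0$, let $\psi(v)=U(v;x^+)/f(v)-1$. In a truthful mechanism, $\psi$ is constant by Lemma 3. We show that it is still nearly constant here.

**Lemma 5.** *If $f(1)\ge1/K$, then $|\psi(1)-\psi(V)|=O(\epsilon\Lambda)$.*

*Proof.* We have $x^++x^-=2x^\circ$ and $U(w;x^\pm)\le2f(w)$. So for $w\in[1,V]$, Lemma 4 gives

$$U(w;x^+)+U(w;x^-)\le\big(2+O(\epsilon^2)\big)f(w).\tag{5}$$

On $[1,V]$, the values of $f$ lie in $[1/K,V]$, and by convexity its slopes lie in $[1/K,1]$. Cut $[1,V]$ into $O(\Lambda/\epsilon)$ intervals, inside each of which both $f$ and $f'$ vary by a factor of at most $1+\epsilon$.

Let $[\alpha,\beta]$ be one of them, and take an offer $(p,b)$ that attains $f$ at its midpoint. The line $\ell(w)=(w-p)\,b\cdot x^\circ$ supports $f$ there. Hence, for all $w\in[\alpha,\beta]$,

$$0\le f(w)-\ell(w)\le\epsilon\big(f(\beta)-f(\alpha)\big)\le\epsilon^2f(w).$$

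Let $\mu=\sigma|b|/(b\cdot x^\circ)\in[0,1]$. The same offer gives

$$U(w;x^\pm)\ge(1\pm\mu)\ell(w)\ge(1\pm\mu)(1-\epsilon^2)f(w).$$

The bound for $x^+$ shows that $\psi(w)\ge\mu-O(\epsilon^2)$. The bound for $x^-$, combined with (5), shows that $\psi(w)\le\mu+O(\epsilon^2)$. Thus $|\psi(\alpha)-\psi(\beta)|=O(\epsilon^2)$, and we sum over the intervals. ∎

**Theorem 6.** *There is an absolute constant $c>0$ such that, for the estimate above, every randomized IR and $\delta$-IC mechanism with $\delta\le c\,\eta^4/\ln^6(K/\eta)$ has ratio at least $\sqrt K/32$.*

*Proof.* Let $\epsilon=c_1\eta/\ln(K/\eta)$ for a small absolute constant $c_1$. Then $\Lambda\le c_2\ln(K/\eta)$ with $c_2=2+\ln(1/c_1)$. So $\epsilon\Lambda/\eta\le c_1c_2$, which tends to 0 with $c_1$. Taking $c=c_1^4/c_2^2$ ensures $\delta\le\epsilon^4/\Lambda^2$.

Suppose that the ratio is $\rho<\sqrt K/32$. We evaluate LSW at $x^\circ$, and let all bidders be UMs. Give bidders $1,\dots,K$ distinct offsets, and draw their values independently and uniformly from their $N$ grid points in $(0,1]$. The remaining bidders have fixed values below $1/K$ that lie on none of the grids.

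First, fix $i\le K$ and $\theta_{-i}$. The other bidders contribute at most $K$ to the LSW. So for admissible $v\ge V/2$,

$$a(v)\cdot x^\circ\ge\frac1\rho-\frac Kv\ge\frac1{2\rho}.$$

Applying (1) with $w=V$ and letting $v$ decrease to $V/2$ gives $f(V)\ge V/(4\rho)$. Also $U(V;x^+)\le f(V)+\sigma V$, since $|b(p)|\le1$. Hence $\psi(V)\le4\sigma\rho$.

The expected allocation of bidder $i$ given $\theta_{-i}$ is $\bar A=\bar A(1)$. Let $Y=\bar A\cdot x^\circ$. We claim that, if $c_1$ is small enough,

$$z|\bar A|\le\frac Y3+\frac2K.\tag{6}$$

If $f(1)<1/K$, then Lemma 4 gives $z|\bar A|\le Y\le2/K$. Otherwise, Lemma 4 gives $f(1)\le2Y$, and Lemmas 4 and 5 give

$$\sigma|\bar A|=\bar A\cdot x^+-\bar A\cdot x^\circ\le\big(\psi(1)+O(\epsilon^2)\big)f(1)\le\big(8\sigma\rho+O(\epsilon\Lambda)\big)Y.$$

Multiplying by $z/\sigma=3/\eta$ yields $z|\bar A|\le(8\rho z+O(\epsilon\Lambda/\eta))Y$. Since $8\rho z<1/4$, this proves (6).

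Next, let $q=\mathbb E[\sum_{i\le K}a_i]$. Averaging (6) over $\theta_{-i}$ and summing over $i\le K$ gives $z|q|\le q\cdot x^\circ/3+2$. Feasibility gives $q\cdot x^\circ\le1+1.2z|q|$. These two inequalities imply $q\cdot x^\circ<6$. The remaining bidders contribute at most 1, so $\mathbb E[Wel]\le7$.

Each of the first $K$ bidders has expected value at least $1/2$, and every slot has CTR at least $z$. So $\mathbb E[Wel_{OPT}]\ge\sqrt K/2$. It follows that $\rho\ge\sqrt K/14$, a contradiction. ∎

## 6 Related Work

Our model of VMs is due to Wilkens, Cavallo, and Niazadeh (2017), and the mixed model with private classes is due to Lv et al. (2023). The conflict in Example 1, between the average price that matters to a VM and the marginal price that matters to a UM, also drives their $5/4$ lower bound. Earlier, Aggarwal et al. (2009) accommodated several kinds of bidders in one auction through stable matchings. Xu et al. (2024) introduced private allowances, which interpolate between the two classes, and obtained a constant approximation. Bei et al. (2025) and Jiang and Skoulakis (2026) studied revenue with mixed bidders. To our knowledge, the welfare cost of CTR estimation errors for mixed bidders has not been studied before.

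A second line of research concerns unknown CTRs when all bidders are UMs. Wilkens and Sivan (2012) observed that small estimation errors can destroy the truthfulness of VCG prices. Dütting, Fischer, and Parkes (2016) compared the equilibria of standard auctions under such errors. Truthfulness in expectation can be restored through payments that depend on observed clicks (Babaioff, Kleinberg, and Slivkins 2010; Wilkens and Sivan 2012; Varian and Harris 2014).

The closest precedent for Lemma 2 is due to Das Sarma, Gujar, and Narahari (2010). For unrestricted CTRs and truthfulness under every realization of the clicks, they showed that a bid can determine whether an ad is shown but not where. For UMs, Gatti et al. (2015) showed that unknown position effects cause no loss once truthfulness is required only in expectation. Our results show that this remedy fails when classes are private, even with a known order of the slots, an arbitrarily accurate estimate, and a randomized allocation.

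## 7 Conclusion

We have shown that the constant approximation for mixed bidders with private classes depends on exact knowledge of the CTRs. If the allocation uses an estimate, the optimal worst-case ratio of truthful mechanisms is $\Theta(\sqrt K)$, and a uniform-price auction is essentially optimal for every estimate.

Several questions remain. For randomized mechanisms, the smallest $\delta$ that permits a constant ratio lies between $\eta^4$, up to logarithmic factors in $K/\eta$, and $\eta$. Our lower bounds also do not cover expected subsidies, bidders who report their own CTR estimates, VM constraints imposed on each random outcome, or allocations that react to clicks the bidders have not seen.
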